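# THE REVENUE CEILING OF NEURAL AFFINE MAXIMIZERS WITH MANY BUYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Affine Maximizers (NAMs) are learned truthful auctions whose margin over VCG becomes thin when buyers are numerous. We determine how large this margin can be. Fix $m\ge2$ goods and let the number $n$ of additive buyers grow. Values are i.i.d. on $[0,1]$, and near $1$ their density is $(1-t)^{\gamma-1}$ times a positive $C^1$ function, with $0<\gamma\le1$. We find the exact leading term of the largest gain over VCG among all affine maximizers, allowing arbitrary boosts, lotteries and buyer weights. An NAM with one parameter attains it. For uniform values the gain is $(\frac{10\sqrt{10}-26}{27}+o(1))\binom m2n^{-2}$. We also construct a deterministic truthful auction whose gain is asymptotically optimal among all truthful auctions. In the limit, the best affine maximizer obtains 61.1% of the optimal gain when $\gamma=1$, and this share tends to zero as $\gamma\to0$.

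## 1 INTRODUCTION

Optimal truthful auctions for several goods are rarely known, so automated design often searches a family that is truthful by construction. The standard choice is the family of affine maximizer auctions (AMAs) [3, 5, 12].

The Neural Affine Maximizer of [1] replaces the finite menu of an AMA by a concave boosting function, represented by a neural network. In the experiments of [1] with 15 buyers and 10 goods of uniform value, it is the only learned auction that beats VCG. Its revenue there is 8.780, against 8.750.

However, experiments cannot tell whether such a margin is limited by the network, by the training, or by affine maximization itself. Upper bounds that cover all truthful auctions [9, 15] cannot answer this either. Yin [15] recently computed the leading gain of the optimal truthful auction for uniform values and many buyers. We know of no corresponding result for affine maximizers.

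We settle the question for a fixed number of goods as $n\to\infty$. Values are i.i.d. with a power-law density of exponent $\gamma\in(0,1]$ at the top of the support (Assumption 2.1). This includes all three distributions in the main text of [1].

- **An exact ceiling.** No affine maximizer improves, to leading order of the gain, on a flat discount for each good after a buyer's first. Larger networks, lotteries and learned weights add only lower-order terms.
- **An auction above the ceiling.** The optimal gain is attained by a discount that depends on rival bids. For uniform values, the optimal gain and the idea of this discount are due to Yin [15]. We obtain the result for the whole class. For small $\gamma$, this requires a new way to sell every good truthfully when several buyers compete for discounts.
- **No constant share.** Affine maximizers miss a positive fraction of the optimal gain for every $\gamma\in(0,1]$. Their limiting share is $O(\sqrt\gamma\ln^2(2/\gamma))$.

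These shares concern the gain over VCG. VCG itself earns a $1-o(1)$ fraction of the optimal total revenue here. Appendix A discusses further related works, and Appendix B contains the proofs.

## 2 PRELIMINARY

**Auction Model.** There are $n$ additive, quasi-linear buyers and $m$ goods. The values $t_{ij}\in[0,1]$ are i.i.d. with law $F$. A mechanism measurably selects an outcome $\boldsymbol x$ in $\mathcal X=\{\boldsymbol x\ge0:\sum_ix_{ij}\le1\ \forall j\}$ and payments $p_i$. Buyer $i$ has utility $u_i=\langle t_i,x_i\rangle-p_i$. *Truthful* means dominant-strategy incentive compatible and individually rational at every profile, in expectation over lotteries.

Let $\boldsymbol t[-i]$ be $\boldsymbol t$ with $t_i$ replaced by $0$. We always normalize $u_i(\boldsymbol t[-i])=0$. This can only raise payments, and it gives $0\le p_i\le m$. On every coordinate line, $u_i$ is Lipschitz and $\partial u_i/\partial t_{ij}=x_{ij}$ almost everywhere.

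**Affine Maximizers.** An affine maximizer has weights $w_i>0$, a nonempty compact set $\mathcal Y\subseteq\mathcal X$, and a continuous boost $\lambda:\mathcal Y\to\mathbb R$. It selects a maximizer in
$$\Phi(\boldsymbol t)=\max_{\boldsymbol x\in\mathcal Y}\Big\{\sum_iw_i\langle t_i,x_i\rangle+\lambda(\boldsymbol x)\Big\}$$
and sets payments so that $u_i=(\Phi(\boldsymbol t)-\Phi(\boldsymbol t[-i]))/w_i$. It is truthful, and $(w_ix_i(\boldsymbol t))_i$ is a subgradient of $\Phi$ at $\boldsymbol t$. A finite $\mathcal Y$ gives an AMA. The choice $\mathcal Y=\mathcal X$, $w_i\equiv1$ gives an NAM.

We write $\mathrm{AM}_n$ and $\mathrm{OPT}_n$ for the supremum of expected revenue over affine maximizers and over truthful mechanisms. $\mathrm{VCG}_n$ is the revenue of separate second-price auctions.

**Value Distributions.** We call $a_{ij}=1-t_{ij}$ a *gap*, and denote its distribution function by $q$.

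**Assumption 2.1.** On some interval $[0,a_0]$, the gap has density $f(a)=c\gamma a^{\gamma-1}(1+r(a))$, where $c>0$, $0<\gamma\le1$, $r\in C^1[0,a_0]$ and $r(0)=0$.

We set
$$b=(cn)^{-1/\gamma},\qquad\theta=1+1/\gamma,\qquad\omega(a)=\gamma a^{\gamma-1}.$$
The smallest gap on a good is of order $b$. Throughout, $n$ is large. Asymptotic estimates in $n$ depend on $F$ and $m$, but never on the mechanism.

## 3 THE REVENUE CEILING

### 3.1 Definition

Consider a buyer with gaps $(a_1,a_2)$ on two goods, whose best rivals have gaps $s=(s_1,s_2)$. Her total shortfall is $Z_s(a)=(a_1-s_1)^++(a_2-s_2)^+$. The seller's gain from offering her a discount $\delta\ge0$ on the pair will be proportional to
$$g_s(\delta)=\int_{\{a\ge0:\,Z_s(a)<\delta\}}\big(\delta-(1+\theta)Z_s(a)\big)\,\omega(a_1)\omega(a_2)\,da.\tag{1}$$

**Lemma 3.1.** *Let $s_1,s_2>0$ and $\rho=\max(s_1,s_2)+\delta$.*

*(a) The function $g$ is homogeneous of degree $1+2\gamma$ in $(s,\delta)$. In $\delta$ it is $C^1$ and strictly concave, with $g_s(0)=0$, $g_s'(0)>0$ and $|g_s'(\delta)|\le10\rho^{2\gamma}$. Moreover, $g'_s(\delta)<0$ for $\delta\ge\min(s_1,s_2)/\gamma$, and $g_s'(\delta)\to-\infty$ as $\delta\to\infty$.*

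*(b) The ratio $g_s'(\delta)/(s_1s_2)^\gamma$ is nondecreasing in $s_1$ and in $s_2$.*

Thus $g_s$ has a unique maximizer $\delta^*(s)\le\min(s_1,s_2)/\gamma$. It is nondecreasing and homogeneous of degree one. We put $\delta^*(s)=0$ when $s_1s_2=0$.

Let $\sigma_1^\gamma,\sigma_2^\gamma$ be independent standard exponential variables, and define
$$\kappa_\gamma=\max_{\delta\ge0}\ \mathbb E\,g_\sigma(\delta),\qquad\kappa^*_\gamma=\mathbb E\,\max_{\delta\ge0}g_\sigma(\delta).$$
Let $\delta_\gamma$ attain the first maximum.

### 3.2 Comparison between Affine Maximizers and Optimal Auctions

**Theorem 3.2.** *Fix $m\ge2$ and $F$ satisfying Assumption 2.1, and let $n\to\infty$.*

*(a) We have*
$$\mathrm{AM}_n=\mathrm{VCG}_n+(\kappa_\gamma+o(1))\binom m2\frac bn.$$
*This expansion is attained by the NAM with the concave boost*
$$\lambda(\boldsymbol x)=\delta_\gamma b\sum_i\Big(\sum_jx_{ij}-\max_jx_{ij}\Big).\tag{2}$$

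*(b) We have*
$$\mathrm{OPT}_n=\mathrm{VCG}_n+(\kappa^*_\gamma+o(1))\binom m2\frac bn.$$
*This expansion is attained by the deterministic auction of Definition 4.7.*

Since $\max(y,x)=x+(y-x)^+$, the negative of (2) is an input convex network with $n(m-1)$ ReLU units.

**Proposition 3.3.** *For every $\gamma\in(0,1]$ we have $0<\kappa_\gamma<\kappa_\gamma^*$, and $\kappa_\gamma/\kappa^*_\gamma\le C\sqrt\gamma\ln^2(2/\gamma)$ for an absolute constant $C$. For $\gamma=1$,*
$$\delta_1=\frac{\sqrt{10}-2}3,\qquad\kappa_1=\frac{10\sqrt{10}-26}{27}\approx0.2083,\qquad\kappa_1^*=\frac{25}{6\sqrt6}\arcsin\sqrt{\frac35}-\frac76\approx0.3406.$$

The reason for the difference is as follows. The seller wants to give a larger discount when all the leading bids are lower. An affine maximizer that sells nearly efficiently cannot do so, because lowering those bids together cannot appreciably increase the winner's utility.

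## 4 BOUNDING AND ATTAINING THE REVENUE

Set
$$K=(\ln n)^2,\qquad L=K^{1/\gamma}b,\qquad q_L=q(L)\sim K/n,\qquad\varepsilon=(\gamma/4)^{1/\gamma}/\theta.$$
A bid is *high* if its gap is at most $L$. A buyer is *wide* if she has at least two high bids, and *narrow* otherwise. A wide buyer exists with probability $O(K^2/n)$. Two exist with probability $O(K^4/n^2)$.

Let $s_{ij}=\min_{k\ne i}a_{kj}$. Let $\mathcal E_i$ be the event that $s_{ij}\le\varepsilon L$ for all $j$, and let $\mathcal E=\bigcap_i\mathcal E_i$. Equivalently, $\mathcal E$ says that the two smallest gaps $a_j^{(1)}\le a_j^{(2)}$ on each good are at most $\varepsilon L$. It fails with probability $e^{-\Omega(K)}$, which is below every power of $1/n$.

The *virtual gap* is $v(a)=a+q(a)/f(a)$. Near $0$,
$$\frac{q(a)}{f(a)}=\frac a{1+r(a)}\int_0^1y^{\gamma-1}(1+r(ay))\,dy,$$
so $v(0)=0$ and $v'(a)=\theta+O(a)$.

### 4.1 Upper Bounds

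**Step 1: Isolating Pairs of Goods.** Take a buyer $i$ and a pair $J$ of goods. Fix everything except her gaps $a=(a_j)_{j\in J}$, and write $s_j=s_{ij}$. If $\mathcal E_i$ holds and she has no high bid outside $J$, define
$$\Gamma_{iJ}=\int_{[0,L]^2}\Big[\sum_{j\in J}\Big((v(s_j)-a_j)x_{ij}-(v(s_j)-v(a_j))^+\Big)-u_i\Big]\prod_{j\in J}f(a_j)\,da.$$
Otherwise let $\Gamma_{iJ}=0$.

Let $e_j$ be the share of good $j$ that its highest bidder does not receive. We treat any unsold share as given to a dummy buyer with gap $1$.

**Lemma 4.1.** *For every truthful mechanism there are random variables $\Lambda_j\ge0$ with*
$$\mathrm{Rev}\le\mathrm{VCG}_n+\sum_{i,J}\mathbb E\,\Gamma_{iJ}-\sum_j\mathbb E\,\Lambda_j+o(b/n).$$
*On $\mathcal E$, if at most one buyer is wide, then $\Lambda_j\ge\frac12\sum_{k:\,a_{kj}>L}a_{kj}x_{kj}$. On $\mathcal E$, if no buyer is wide, then also $\Lambda_j\ge(a_j^{(2)}-a_j^{(1)})e_j$.*

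**Step 2: Solving the Two-Good Problem.** Let $u:[0,L]^2\to\mathbb R_+$ be Lipschitz with $-\partial_ju\in[0,1]$. The VCG utility is $u_0(a)=\sum_j(s_j-a_j)^+$. Put $\nu=u-u_0$ and $\xi_j=-\partial_j\nu$, and define
$$D_s(u)=\int_{[0,L]^2}\Big[\sum_j(\theta s_j-a_j)\xi_j-\nu\Big]\omega(a_1)\omega(a_2)\,da.$$
Let $\operatorname{avg}_s$ denote the average over $[0,s_1]\times[0,s_2]$ with weight $\omega(a_1)\omega(a_2)$.

**Lemma 4.2.** *Let $0<s_1,s_2\le\varepsilon L$, $0\le\delta\le\varepsilon L/\gamma$ and $\rho=\max(s_1,s_2)+\delta$. Then*
$$D_s(u)\le g_s(\delta)+g'_s(\delta)(\operatorname{avg}_s\nu-\delta)+8\rho^{1+3\gamma}/L^\gamma.$$

Choosing $\delta=\delta^*(s)$ removes the middle term and gives the general bound.

**Proposition 4.3.** *Every truthful mechanism satisfies*
$$\mathrm{Rev}+\sum_j\mathbb E\,\Lambda_j\le\mathrm{VCG}_n+(\kappa^*_\gamma+o(1))\binom m2\frac bn.$$

**Step 3: Equalizing the Weights.** An affine maximizer that matches VCG must be almost efficient, and this restricts its weights.

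**Lemma 4.4.** *If an affine maximizer earns at least $\mathrm{VCG}_n$, then $\mathbb E\,e_j\le n^{-\Omega(1)}$. The average over pairs of buyers of $1-\min(w_i,w_k)/\max(w_i,w_k)$ is also at most $n^{-\Omega(1)}$.*

**Step 4: Shifting the Leading Bids.** For such an affine maximizer, the average excess utility in Lemma 4.2 is nearly nonincreasing in $s$. By Lemma 3.1(b), its normalized coefficient is nondecreasing. A correlation inequality then removes the middle term for a discount that does not depend on $s$.

**Proposition 4.5.** *Every affine maximizer satisfies*
$$\mathrm{Rev}\le\mathrm{VCG}_n+(\kappa_\gamma+o(1))\binom m2\frac bn.$$

### 4.2 Matching Auctions

**Lemma 4.6.** *Let $\delta(s)$ be either the constant $\delta_\gamma b$ or $\delta^*(s)$. Suppose that a truthful mechanism has the following properties.*

1. *On $\mathcal E_i$, buyer $i$ receives only goods on which her bid is high.*
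2. *All goods are fully sold, except with probability $o(b/n)$.*
3. *Almost surely on $\mathcal E$: if nobody is wide, each good goes to its highest bidder; if only $i$ is wide, whatever she does not receive of a good goes to her highest rival.*
4. *On $\mathcal E_i$, if no rival is wide and $i$ is high on exactly two goods, then $u_i=u_0+(\delta(s)-Z_s)^+$.*

*Then its revenue is $\mathrm{VCG}_n+(\kappa+o(1))\binom m2b/n$, with $\kappa=\kappa_\gamma$ or $\kappa=\kappa_\gamma^*$ respectively.*

Property 2 is the obstacle for the discount $\delta^*(s)$. An unsold good costs about $1$, while the entire gain is of order $n^{-1-1/\gamma}$. Conflicts among as many as about $1/\gamma+1$ wide buyers must therefore be resolved without withholding goods. We pass the leftover goods to other buyers, chosen by a tournament.

Let $R=\lceil1/\gamma\rceil+1$. Fix a tournament on the buyers such that, for every set $S$ with $|S|\le R$, at least $n/2^{R+1}$ buyers beat all members of $S$. For large $n$, a random tournament has this property with high probability, by the Chernoff and union bounds (compare [6]).

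For $|S|=1$, let $A(S)$ be the set of all buyers outside $S$. For $|S|\ge2$, let $A(S)$ be the set of buyers who beat all members of $S$.

**Definition 4.7 (Tournament Auction).** Let $S$ be the set of wide rivals of buyer $l$.

- If $S=\emptyset$, she gets the *discount menu*. With $\tilde s_j=\min(s_{lj},\varepsilon L)$, a set $T$ of goods costs
$$\sum_{j\in T}(1-\tilde s_j)-\max_{j\ne j'\in T}\delta^*(\tilde s_j,\tilde s_{j'}),$$
where an empty maximum is $0$.
- If $S\ne\emptyset$ and $l\notin A(S)$, she is offered nothing.
- If $S\neq\emptyset$ and $l\in A(S)$, she gets item prices $P_{lj}$. Let $B_{lj}$ be the maximum of $1-\varepsilon L$ and the bids on $j$ of the buyers in $A(S)\setminus\{l\}$.
  - If $S=\{k\}$, take $k$'s discount menu at $\boldsymbol t[-l]$ and replace $\tilde s_j$ by $1-z$. Let $V(z)$ be $k$'s best utility from a set containing $j$, minus her best utility from a set without $j$. Put $P_{lj}=\inf\{z\in[B_{lj},1]:V(z)<0\}$, with $\inf\emptyset=1$.
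  - If $|S|\ge2$, let $P_{lj}$ be the maximum of $B_{lj}$ and the bids $t_{kj}$ of those $k\in S$ who buy $j$ at $\boldsymbol t[-l]$.

Each buyer takes a utility-maximizing set of smallest size, with remaining ties broken in a fixed order.

The recursion is well founded, because at $\boldsymbol t[-l]$ each member of $S$ has $|S|-1$ wide rivals.

**Proposition 4.8.** *The NAM (2) satisfies the conditions of Lemma 4.6 with $\delta(s)=\delta_\gamma b$. The tournament auction is feasible and truthful, and satisfies them with $\delta(s)=\delta^*(s)$.*

Propositions 4.3, 4.5 and 4.8, together with Lemma 4.6, prove Theorem 3.2.

## 5 RELATION TO THE EXPERIMENTS

The uniform, irregular and Beta distributions of [1] satisfy Assumption 2.1 with $(\gamma,c)$ equal to $(1,1)$, $(1,2/5)$ and $(1/2,2/\pi)$. For each of them and each fixed $m\ge2$, no affine maximizer is optimal once $n$ is large. With one good, Lemma 4.1 shows that Myerson's auction gains only $o(b/n)$ over VCG. The same expansions therefore hold against the Itemwise baseline.

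For the two distributions with $\gamma=1$, the table compares the leading terms with the results of [1] for 15 buyers and 10 goods.

| Distribution | Reported NAM gain over VCG | Leading term, affine maximizers | Leading term, all truthful auctions |
|---|---|---|---|
| Uniform | 0.030 | 0.042 | 0.068 |
| Irregular | 0.102 | 0.104 | 0.170 |

This comparison is only illustrative. Theorem 3.2 is asymptotic and gives no bound at $n=15$.

## 6 CONCLUSIONS AND DISCUSSIONS

Under Assumption 2.1, with fixed $m$ and many buyers, a single scalar captures the leading gain of the best affine maximizer. A larger leading gain requires a mechanism outside that family, and the tournament auction attains the largest possible one.

Two cases remain open. The first is $m$ comparable to $n$, where buyers often contend for more than two goods. The second is $\gamma>1$. There the lower bids move less than the top bid in the coupling of Step 4, and our monotonicity argument does not apply.

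# APPENDIX

## A FURTHER RELATED WORKS

**Mixed Bundling.** Jehiel et al. [8] showed that a boost for bundling improves on separate efficient auctions, and Tang and Sandholm [14] added reserve prices. The boost (2) is of this kind. Our contribution is its asymptotic optimality among all affine maximizers.

Okada and Mikami [11] proved that a mixed-bundling AMA is optimal for two buyers and two goods, with values uniform on a unit interval far enough from zero. They asked whether this extends to more buyers. After rescaling, their distributions satisfy Assumption 2.1 with $\gamma=1$. For each fixed interval, the answer is therefore negative for large $n$.

**Limits of Truthful Auctions.** The closest work is Yin [15], which compares dominant-strategy and Bayesian auctions for uniform values. It identifies buyers who are close to winning two goods as the source of the gain. We do not claim that insight, or the uniform case of the expansion in Theorem 3.2(b). Ma [9] computes numerical upper bounds for up to three buyers. Sun et al. [13] show that deterministic AMAs can be arbitrarily poor for correlated buyers. Our separation uses i.i.d. values and allows lotteries.

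**Techniques.** Lemma 4.1 uses Myerson's virtual values [10] on some coordinates and plain values on the others, as in [2]. The signed measure below follows the approach of [4]. Step 4 uses an approximate form of Harris's inequality [7].

## B OMITTED PROOFS

### B.1 Proof of Lemma 3.1

Let $\Psi_j(a)=(\theta s_j-a)\omega(a)$. Direct calculation gives
$$\Psi_j(a)-a^\gamma=\theta(s_j-a)\omega(a),\qquad\Psi_j'=-\chi_j\omega,\qquad\chi_j(a)=\gamma+(1-\gamma)\theta s_j/a\ge\gamma.$$
For $\zeta\ge0$, the inequality $(1+\zeta)^\gamma\le1+\gamma\zeta$ gives
$$\Psi_j(s_j(1+\zeta))/s_j^\gamma=(1-\gamma\zeta)(1+\zeta)^{\gamma-1}\le1/(1+\zeta).\tag{3}$$

Define a signed measure $\mu_s$ by its density relative to $\omega(a_1)\omega(a_2)\,da$:

- it is $1$ if $a\le s$;
- it is $-\chi_j(a_j)$ if $a_j>s_j$ holds only for coordinate $j$;
- it is $-(1+\chi_1(a_1)+\chi_2(a_2))$ if $a_j>s_j$ holds for both.

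Take $\nu=(\delta-Z_s)^+$, so that $\xi_j=\mathbf 1[a_j>s_j,\ Z_s<\delta]$. On a line in direction $j$, integrating by parts in two ways gives
$$\int\Psi_j\xi_j=\int\nu\omega-\theta\int(a-s_j)^+\xi_j\omega,\qquad\int\Psi_j\xi_j=\int_0^{s_j}\nu\omega-\int_{s_j}^\infty\nu\chi_j\omega.$$
Integrate over the lines, sum over $j$, and subtract the weighted integral of $\nu$. For any $L\ge\rho$, the two formulas yield
$$D_s\big(u_0+(\delta-Z_s)^+\big)=g_s(\delta)=\int(\delta-Z_s)^+d\mu_s.\tag{4}$$

Hence $g'_s(\delta)=\mu_s\{Z_s\le\delta\}$. This is continuous and strictly decreasing, and equals $(s_1s_2)^\gamma$ at $\delta=0$.

The strip $(s_1,s_1+\delta]\times[0,s_2]$ has mass $(\Psi_1(s_1+\delta)-s_1^\gamma)s_2^\gamma$. For $\delta>0$ we get
$$g_s'(\delta)<\Psi_1(s_1+\delta)\,s_2^\gamma,\tag{5}$$
and likewise with the indices exchanged. The right side is nonpositive for $\delta\ge s_1/\gamma$ and tends to $-\infty$.

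Next, $|\Psi_j(s_j+\delta)|=|s_j-\gamma\delta|(s_j+\delta)^{\gamma-1}\le\rho^\gamma$, so $\int_{s_j}^{s_j+\delta}\chi_j\omega\le2\rho^\gamma$. Adding the four regions gives $|g_s'|\le(1+2+2+5)\rho^{2\gamma}$. Homogeneity follows from (1). This proves (a).

For (b), substitute $a_j=s_j(1+\zeta_j)$. The measure $\mu_s/(s_1s_2)^\gamma$ becomes independent of $s$. It has mass $1$ on $\{\zeta\le0\}$ and is negative elsewhere. The set $\{s_1\zeta_1^++s_2\zeta_2^+\le\delta\}$ contains $\{\zeta\le0\}$ and shrinks as $s$ grows, so its mass is nondecreasing. ∎

### B.2 Proof of Proposition 3.3

By Lemma 3.1, $\mathbb E\,g_\sigma(\delta)$ is concave, has slope $1$ at zero, and tends to $-\infty$. So $\delta_\gamma$ exists and $\kappa_\gamma>0$. By homogeneity, $\delta^*(\sigma)\ne\delta_\gamma$ almost surely. Hence $\kappa_\gamma<\kappa^*_\gamma$.

**The case $\gamma=1$.** With $P=s_1s_2$ and $S=s_1+s_2$,
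$$g_s(\delta)=P\delta-\frac{S\delta^2}2-\frac{\delta^3}2,\qquad\max_\delta g_s(\delta)=\frac{(S^2+6P)^{3/2}-S^3-9PS}{27}.$$
Thus $\mathbb E\,g_\sigma(\delta)=\delta-\delta^2-\delta^3/2$, which gives $\delta_1$ and $\kappa_1$.

The sum $\sigma_1+\sigma_2$ has third moment $24$. It is independent of $y=\sigma_1/(\sigma_1+\sigma_2)$, which is uniform. Therefore
$$\kappa_1^*=\frac89\int_0^1\Big[(1+6y(1-y))^{3/2}-1-9y(1-y)\Big]dy.$$
The first term in the bracket integrates to $\frac{19}{16}+\frac{75}{16\sqrt6}\arcsin\sqrt{3/5}$, and the other two to $-5/2$.

**The bound on the ratio.** Let $\tilde{\mathbb E}$ be expectation after reweighting by $(\sigma_1\sigma_2)^\gamma$, which has mean $1$. Put $G=g_\sigma/(\sigma_1\sigma_2)^\gamma$, $M=\min(\sigma_1,\sigma_2)$ and $\zeta=\delta/M$.

For $a\ge s_j$, both $\omega$ and $\chi_j\omega$ are at most $s_j^{\gamma-1}$. Together with (3) and (5), this gives
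$$1-2\zeta-3\zeta^2\le G'(\delta)\le(1-\gamma\zeta)(1+\zeta)^{\gamma-1}.$$
Integrating the left side up to $\zeta=1/3$ gives $\kappa_\gamma^*\ge\frac5{27}\tilde{\mathbb E}M$.

The right side is at most $1/(1+\zeta)$, and is at most $-\gamma/4$ for $\zeta\ge2/\gamma$. Integrating it gives
$$G(\delta)\le M\ln(1+\zeta)\,\mathbf 1[\zeta\le10/\gamma^2].$$

Under $\tilde{\mathbb E}$, the variable $\tau=M^\gamma$ has density $2\tau(1+\tau)e^{-2\tau}$. After a further reweighting by $M$, it is a mixture of Gamma laws with shapes $k\le1/\gamma+3$. By Stirling's bound, the logarithm of such a variable has density at most $k^ke^{-k}/\Gamma(k)\le\sqrt{k/(2\pi)}$. So $\ln M=\gamma^{-1}\ln\tau$ has density at most $\sqrt\gamma$ under this law. For every $\delta$,
$$\tilde{\mathbb E}\,G(\delta)\le\tilde{\mathbb E}M\cdot\sqrt\gamma\int_0^{10/\gamma^2}\frac{\ln(1+\zeta)}\zeta\,d\zeta.$$
The integral is $O(\ln^2(2/\gamma))$, which proves the bound. ∎

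### B.3 Proof of Lemma 4.1

Define the score $z_{ij}=1-v(a_{ij})$ for a high bid, and $z_{ij}=t_{ij}$ otherwise. If $\mathcal E_i$ holds and $i$ has exactly two high bids, one of them on $j$, let
$$r_{ij}=|v(a_{ij})-v(s_{ij})|\cdot\big|x_{ij}-\mathbf 1[a_{ij}<s_{ij}]\big|.$$
In all other cases let $r_{ij}=0$.

Condition on $\boldsymbol t_{-i}$, on the set of goods where $i$ is high, and on her other bids. The failure of $\mathcal E_i$ has negligible probability, so assume it holds.

- *No high bid.* Individual rationality gives $p_i\le\sum_jz_{ij}x_{ij}$.
- *One high bid, on $j$.* We have $\int_0^Lu_if=q_Lu_i(L)+\int_0^Lq\,x_{ij}$ and $u_i(L)\ge0$. So the same inequality holds in expectation.
- *Two high bids, on $J$.* For $j\in J$,
$$z_{ij}x_{ij}+r_{ij}=(1-v(s_{ij}))x_{ij}+(v(s_{ij})-v(a_{ij}))^+.$$
Hence $p_i-\sum_j(z_{ij}x_{ij}+r_{ij})$ is exactly the bracket in the definition of $\Gamma_{iJ}$.
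- *Three or more high bids.* Here $p_i\le\sum_jz_{ij}x_{ij}+O(L)$. The total error is $O(nq_L^3L)=o(b/n)$.

Let $z_j^*=\max_iz_{ij}$ and $\tilde\Lambda_j=z_j^*-\sum_i(z_{ij}x_{ij}+r_{ij})$. On $\mathcal E$ we have $v(a_j^{(2)})\le v(\varepsilon L)\le L/2$, so the two highest bidders have the two highest scores.

Since $\int_0^svf=s\,q(s)$, conditioning on $a_j^{(2)}$ gives $\mathbb E[z_j^*\mathbf 1_{\mathcal E}]=\mathbb E[(1-a_j^{(2)})\mathbf 1_{\mathcal E}]$. Summing over buyers, we obtain
$$\mathrm{Rev}\le\mathrm{VCG}_n+\sum_{i,J}\mathbb E\,\Gamma_{iJ}-\sum_j\mathbb E[\tilde\Lambda_j\mathbf 1_{\mathcal E}]+o(b/n).\tag{6}$$

Always $\tilde\Lambda_j\ge-\sum_ir_{ij}\ge-2v(L)$. Profiles with two or more wide buyers therefore add at most $O(LK^4/n^2)=o(b/n)$ to the right side.

Let $\Lambda_j=\tilde\Lambda_j$ if $\mathcal E$ holds and at most one buyer is wide, and let $\Lambda_j=0$ otherwise. On the former event put $d_k=z_j^*-z_{kj}$, including the dummy buyer. Let $d^{(2)}$ be this quantity for the second-highest bidder. There are three cases.

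- If no buyer has exactly two high bids with one on $j$, then $\Lambda_j=\sum_kd_kx_{kj}$.
- If $i$ is such a buyer and is not the highest bidder on $j$, then $\Lambda_j=\sum_{k\ne i}d_kx_{kj}$.
- If $i$ is such a buyer and is the highest bidder on $j$, then $\Lambda_j=\sum_{k\ne i}(d_k-d^{(2)})x_{kj}$.

All coefficients are nonnegative. If $a_{kj}>L$, the coefficient of $x_{kj}$ is at least $a_{kj}-v(a_j^{(2)})\ge a_{kj}/2$. In the first case, every buyer other than the highest has $d_k\ge d^{(2)}\ge a_j^{(2)}-a_j^{(1)}$, because $v'\ge1$. ∎

### B.4 Proof of Lemma 4.2

We use three facts:

- $\xi_j\in[-1,0]$ for $a_j<s_j$;
- $\xi_j\in[0,1]$ for $a_j>s_j$;
- $\nu=u\ge0$ when $a\ge s$.

The hypotheses give $\rho^\gamma\le\gamma L^\gamma/4$. Put
$$M_j=L^\gamma-(s_j+\delta)^\gamma\ge\tfrac34L^\gamma,\qquad\eta_j=\Psi_j(s_j+\delta)/M_j.$$
Then $|\eta_j|\le\rho^\gamma/M_j\le\gamma/3$. Call $\mathcal B=[0,s_1+\delta]\times[0,s_2+\delta]$ the inner box.

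**Lines meeting the inner box.** Let $\tilde\Psi_j$ equal $a^\gamma$ on $[0,s_j]$, $\Psi_j$ on $[s_j,s_j+\delta]$, and $\eta_j(L^\gamma-a^\gamma)$ on $[s_j+\delta,L]$. This function is continuous and vanishes at both ends. It is at most $\Psi_j$ below $s_j$. It is at least $\Psi_j$ above $s_j$, because $\chi_j\ge\gamma\ge\eta_j$. The signs of $\xi_j$ and integration by parts give
$$\int_0^L\Psi_j\xi_j\le\int_0^L\tilde\Psi_j\xi_j=\int_0^{s_j}\nu\omega-\int_{s_j}^{s_j+\delta}\nu\chi_j\omega-\eta_j\int_{s_j+\delta}^L\nu\omega.$$

Apply this on every row and column that meets $\mathcal B$. Drop the term $-\nu\le0$ where $a_j>s_j+\delta$ for both $j$. We obtain
$$D_s(u)\le\int_{\mathcal B}\nu\,d\mu_s+\int_{s_2+\delta}^LT_1\,\omega(a_2)\,da_2+\int_{s_1+\delta}^LT_2\,\omega(a_1)\,da_1,$$
where
$$T_1=\int_0^L\Psi_1\xi_1\,da_1-(1+\eta_2)\int_0^{s_1+\delta}\nu\omega\,da_1$$
and $T_2$ is symmetric.

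**The other lines.** Fix $a_2>s_2+\delta$ and let $\phi(a)=\min(a,s_1)^\gamma$. Since $\nu\ge0$ for $a_1\ge s_1$,
$$\int_0^{s_1+\delta}\nu\omega\ge\int_0^{s_1}\nu\omega=s_1^\gamma\nu(L,a_2)+\int_0^L\phi\,\xi_1\ge\int_0^L\phi\,\xi_1.$$
The functions $\Psi_1-\phi$ and $\xi_1$ have opposite signs. Hence
$$T_1\le\int_0^L\big(|\eta_2|\phi-|\Psi_1-\phi|\big)^+.$$

We have $|\Psi_1-\phi|\ge\phi\,|a-s_1|/\max(a,s_1)$. This is immediate for $a<s_1$, and follows from (3) for $a>s_1$. So the integrand vanishes outside an interval of length $3|\eta_2|s_1$, and $T_1\le3\eta_2^2s_1^{1+\gamma}$. The $T_1$ term is thus at most $3\eta_2^2s_1^{1+\gamma}M_2\le4\rho^{1+3\gamma}/L^\gamma$. The same holds for $T_2$.

**The inner box.** Let $I=\operatorname{avg}_s\nu$. The function $\nu$ is nondecreasing on $[0,s_1]\times[0,s_2]$. So its $\omega$-averages on the edges $a_1=s_1$ and $a_2=s_2$ are at least $I$, and $\nu(s)\ge I$. Also $\nu(a)\ge\nu(a\wedge s)-Z_s(a)$, where $\wedge$ is the coordinatewise minimum.

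Outside $\{a\le s\}$ the measure $\mu_s$ is negative, and on each strip it is a product measure. The part of $\mathcal B$ with $Z_s>\delta$ lies in $\{a\ge s\}$, where $\nu\ge0$. Therefore
$$\int_{\mathcal B}\nu\,d\mu_s\le\int_{\{Z_s\le\delta\}}(I-Z_s)\,d\mu_s=g_s(\delta)+g_s'(\delta)(I-\delta).\qquad∎$$

### B.5 Proof of Proposition 4.3

Suppose $\Gamma_{iJ}$ is given by its integral formula, and write $u$ for $u_i$ on $[0,L]^2$. On this square $0\le u-u(L,L)\le2L$, $v(a)=\theta a+O(L^2)$ and $f=c\,\omega\cdot(1+O(L))$. Moreover,
$$\int_0^{s_j}\theta(s_j-a)\omega=\frac{s_j^{1+\gamma}}\gamma=\int_0^{s_j}\big[(\theta s_j-a)-(s_j-a)\big]\omega.$$
Consequently
$$\Gamma_{iJ}=c^2D_s\big(u-u(L,L)\big)-q_L^2\,u(L,L)+O(L^2q_L^2).\tag{7}$$
The last term sums to $o(b/n)$ over all $i$ and $J$.

Take any $\delta\in[0,\varepsilon L/\gamma]$ and any baseline $\beta\in[0,u(L,L)]$. Lemma 3.1 gives $c^2|g_s'(\delta)|\le\frac{10}{16}c^2L^{2\gamma}\le q_L^2$. When we apply Lemma 4.2, the term $-q_L^2u(L,L)$ therefore pays for replacing $u(L,L)$ by $\beta$. With $I=\operatorname{avg}_s(u-u_0)-\beta$,
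$$\Gamma_{iJ}\le c^2\Big[g_s(\delta)+g_s'(\delta)(I-\delta)+8\rho^{1+3\gamma}/L^\gamma\Big]+O(L^2q_L^2).\tag{8}$$

Choose $\delta=\delta^*(s)$. The variables $s_j/b$ are independent. Uniformly on $[0,\varepsilon L/b]$, each has density $(1+o(1))\gamma\sigma^{\gamma-1}e^{-\sigma^\gamma}$. Also $c^2b^{1+2\gamma}=b/n^2$ and $\rho\le\theta\max_js_j$. By homogeneity,
$$\mathbb E\,\Gamma_{iJ}\le\big(\kappa_\gamma^*+O(1/K)+o(1)\big)\,b/n^2.$$
Lemma 4.1 finishes the proof. ∎

### B.6 Proof of Lemma 4.4

Proposition 4.3 gives $\mathbb E\,\Lambda_j=O(b/n)$. By a union bound, two high gaps on good $j$ lie within $b/\sqrt n$ of each other with probability $O(Kn^{-\gamma/2})$. If this does not happen, $\mathcal E$ holds and nobody is wide, then $e_j\le\sqrt n\,\Lambda_j/b$. Hence $\mathbb E\,e_j\le n^{-\Omega(1)}$.

Now condition on $i$ and $k$ being the two highest bidders on $j$, in either order, and on all values except $t_{ij}$ and $t_{kj}$. Let $d$ be the third-smallest gap on $j$. With probability $1-o(1)$ we have $d\le L$; assume this. Suppose $w_i\ge w_k$, and regard $\Phi$ and $e_j$ as functions of $(t_{ij},t_{kj})\in[1-d,1]^2$.

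For $\alpha<\alpha'$ in this interval, evaluate $\Phi(\alpha',\alpha')-\Phi(\alpha,\alpha)$ along the two paths that raise one bid at a time. This gives
$$w_i\int_\alpha^{\alpha'}(1-e_j(y,\alpha))\,dy\ \le\ \Phi(\alpha',\alpha')-\Phi(\alpha,\alpha)\ \le\ w_k(\alpha'-\alpha)+w_i\int_\alpha^{\alpha'}e_j(y,\alpha')\,dy.$$
Integrating over $\alpha<\alpha'$ yields
$$\Big(1-\frac{w_k}{w_i}\Big)\frac{d^3}6\le d\iint_{[1-d,1]^2}e_j.$$

Since $\gamma\le1$, the conditional density on the square is at least $(1-o(1))\gamma^2/d^2$. The conditional mean of $e_j$ is thus at least $\frac{\gamma^2}7(1-w_k/w_i)$. Given $d\le L$, the top pair is uniformly distributed, and the claim follows. ∎

### B.7 Proof of Proposition 4.5

We may assume $\mathrm{Rev}\ge\mathrm{VCG}_n$. Let $N=\exp(\sqrt{\ln n})$. It exceeds every power of $K$ and is below every positive power of $n$.

Call two buyers *peers* if the ratio of the smaller weight to the larger is at least $1-\eta$. By Lemma 4.4 and Markov's inequality, we can choose $\eta=n^{-\Omega(1)}$ so that all but an $\eta$ fraction of pairs are peers.

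Let $Y_j$ be the share of good $j$ that is unsold or goes to buyers with gap above $\sqrt N\,b$. Lemma 4.1 and $\mathbb E\,\Lambda_j=O(b/n)$ give
$$\mathbb E\,Y_j\le\frac{2\,\mathbb E\,\Lambda_j}{\sqrt N\,b}+O(K^4/n^2)=O\Big(\frac1{n\sqrt N}\Big).\tag{9}$$

**Step (a): Conditioning.** Fix $i$ and a pair, say $J=\{1,2\}$. In this proof $\sigma=s/b$. Form $\boldsymbol t^0$ from $\boldsymbol t$ by redrawing $i$'s two values on $J$ independently, conditioned on not being high. The law of $\boldsymbol t^0$ has density at most $2$ relative to the prior.

By monotonicity, $\beta=u_i(\boldsymbol t^0)$ is an admissible baseline in (8). With this choice,
$$I=\operatorname{avg}_s\big[(\Phi(\boldsymbol t)-\Phi(\boldsymbol t^0))/w_i-u_0\big].$$

For $j\in J$, let $W_j$ be the set of rivals with $a_{kj}\le Nb$. For $k\in W_j$ define $U_{kj}\in[0,1]$ by
$$q(a_{kj})=q(s_j)+U_{kj}\,\big(q(Nb)-q(s_j)\big).\tag{10}$$
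Let $\mathcal G$ record the following data:

- all values for goods outside $J$, and the two redrawn values;
- the sets $W_j$ and the numbers $U_{kj}$;
- for each $j\in J$, the gaps on $j$ of the rivals outside $W_j$.

Given $\mathcal G$, the quantity $I$ is a function of $s$. The variables $s_1,s_2$ are independent, and $q(s_j)/q(Nb)$ is distributed as the minimum of $|W_j|$ independent uniform variables.

Call $\mathcal G$ *good* if $W_1\cup W_2$ contains only peers of $i$ and each $|W_j|$ is within $N^{2\gamma/3}$ of $N^\gamma$. By the union bound and Chebyshev's inequality, the failure probability, averaged over $i$, is $N^{-\Omega(1)}$. On failure, use (8) with $\delta^*(s)$. This gives $\Gamma_{iJ}\le K^{O(1)}b/n^2$, so failures contribute $o(b/n)$ in total.

From now on fix a good $\mathcal G$. Let $\mathbb E'$ denote conditional expectation after multiplying by $\mathbf 1[s_1,s_2\le\varepsilon L]$. The other conditions in the definition of $\Gamma_{iJ}$ depend only on $\mathcal G$. If they fail, then $\Gamma_{iJ}=0$ and the bound (12) below is trivial.

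**Step (b): A discount independent of $s$.** Let $\delta$ maximize $\mathbb E'g_s(\delta)$. Lemma 3.1 gives $0<\delta\le\varepsilon L/\gamma$ and $\mathbb E'g'_s(\delta)=0$.

On the retained range, the conditional density of $\sigma_j$ is $(1\pm N^{-\Omega(1)})\gamma\sigma^{\gamma-1}e^{-\sigma^\gamma}$, and $|g|\le K^{O(1)}b^{1+2\gamma}$. Hence $b^{-1-2\gamma}\,\mathbb E'g_s(by)$ differs by $o(1)$ from the function of $y$ whose maximum defines $\kappa_\gamma$, uniformly for $0\le y\le\varepsilon L/(\gamma b)$.

That function tends to $-\infty$, while $\mathbb E'g_s(\delta)\ge0$. It follows that
$$\delta=O(b),\qquad\mathbb E'g_s(\delta)\le(\kappa_\gamma+o(1))b^{1+2\gamma},\qquad\mathbb E'\rho^{1+3\gamma}/L^\gamma=O(b^{1+2\gamma}/K).$$
It remains to bound $\mathbb E'[g_s'(\delta)I(s)]$.

**Step (c): $I$ is nearly nonincreasing.** Let $s'=(s_1+\Delta,s_2)$ with $\Delta>0$, both points being in the retained range. Couple the two averages by giving $i$ the gaps $(y_1s_1,y_2s_2)$ and $(y_1s_1',y_2s_2)$, where $y_1^\gamma,y_2^\gamma$ are independent uniform variables. Call the resulting profiles $\boldsymbol t$ and $\boldsymbol t'$.

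From $\boldsymbol t'$ to $\boldsymbol t$, only bids on good 1 change. Buyer $i$'s bid rises by $y_1\Delta$, and her top rival's rises by $\Delta$. Each $k\in W_1$ rises by some $d_k\in[0,Nb]$. Differentiating (10) gives
$$\frac{da_{k1}}{ds_1}=(1-U_{k1})\frac{f(s_1)}{f(a_{k1})}\ge(1-U_{k1})(1-O(Nb)),$$
where we used $a_{k1}\ge s_1$ and $\gamma\le1$.

If $k$ has gap at most $\sqrt N\,b$ in $\boldsymbol t'$, then $U_{k1}\le q(\sqrt N\,b)/q(Nb)=O(N^{-\gamma/2})$. For such $k$ we get $d_k\ge(1-O(N^{-\gamma/2}))\Delta$.

All moving rivals are peers of $i$. The subgradient inequalities at $\boldsymbol t'$ and at $\boldsymbol t^0(s)$ therefore give
$$\frac{\Phi(\boldsymbol t)-\Phi(\boldsymbol t')}{w_i}\ge y_1\Delta-O\big(LN^{-\gamma/2}+L\,Y_1(\boldsymbol t')\big),$$
$$\frac{\Phi(\boldsymbol t^0(s))-\Phi(\boldsymbol t^0(s'))}{w_i}\le\Delta+O\big(LN^{-\gamma/2}+Nb\,e_1(\boldsymbol t^0(s))\big).$$
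The VCG utility $u_0$ is smaller at $\boldsymbol t$ than at $\boldsymbol t'$ by exactly $(1-y_1)\Delta$. So the three main terms in $I(s)-I(s')$ cancel.

The same argument applies to good 2. Whenever $s\le s'$ differ in one coordinate, we conclude that
$$I(s')-I(s)\le\mathrm{Err}(s)+\mathrm{Err}(s'),\tag{11}$$
where, for a constant $C$,
$$\mathrm{Err}(s)=C\sum_{j\in J}\Big(LN^{-\gamma/2}+L\operatorname{avg}_sY_j+Nb\,e_j(\boldsymbol t^0(s))\Big).$$

**Step (d): The correlation inequality.** Reweight the conditional law of $s$ on the retained range by $(\sigma_1\sigma_2)^\gamma$. The normalizing constant is $1+o(1)$, and the coordinates remain independent. Under this law, $h(s)=g_s'(\delta)/(s_1s_2)^\gamma$ has mean zero. It is nondecreasing by Lemma 3.1(b).

Write $\tilde{\mathbb E}$ for the new expectation, and let a bar denote averaging over $s_1$. Then
$$\tilde{\mathbb E}[hI]=\tilde{\mathbb E}\,\mathrm{Cov}(h,I\mid s_2)+\mathrm{Cov}(\bar h,\bar I).$$
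In one variable, with independent copies $z$ and $z'$, a covariance equals
$$\tilde{\mathbb E}\big[(h(z')-h(z))(I(z')-I(z))\mathbf 1[z<z']\big].$$
By (11), this is at most $\tilde{\mathbb E}\big[(|h(z)|+|h(z')|)(\mathrm{Err}(z)+\mathrm{Err}(z'))\big]$. The same holds for the barred functions.

Each coordinate has density at most $2\sigma_j^\gamma\le2K$ relative to its original conditional law. Also $|h|\le K^{O(1)}/(\sigma_1\sigma_2)^\gamma$ and $|\bar h|\le K^{O(1)}/\sigma_2^\gamma$. The densities cancel these denominators, so $\tilde{\mathbb E}[hI]\le K^{O(1)}\mathbb E'\mathrm{Err}$. With (8) and Step (b),
$$\mathbb E[\Gamma_{iJ}\mid\mathcal G]\le n^{-2}\Big[(\kappa_\gamma+o(1))\,b+K^{O(1)}\,\mathbb E'\mathrm{Err}\Big].\tag{12}$$

**Step (e): Averaging the error.** Lemma 4.4 gives $\mathbb E\,e_j(\boldsymbol t^0)\le n^{-\Omega(1)}$.

The events that $i$ is the highest bidder on both goods of $J$ are disjoint for different $i$. Hence (9) gives
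$$\frac1n\sum_i\mathbb E\big[\mathbf 1[s_1,s_2\le\varepsilon L]\,(\sigma_1\sigma_2)^\gamma\operatorname{avg}_sY_j\big]\le2n\,\mathbb E\,Y_j=O(N^{-1/2}).$$
We have $Y_j\le1$, and $(\sigma_1\sigma_2)^\gamma<N^{-1/3}$ has probability $O(N^{-1/6})$. So the same average without the factor $(\sigma_1\sigma_2)^\gamma$ is $O(N^{-1/6})$.

Thus $\mathbb E'\mathrm{Err}$, averaged over $i$ and $\mathcal G$, is at most $bN^{-\Omega(1)}$. Sum (12) over $i$ and $J$, and apply Lemma 4.1. ∎

### B.8 Proof of Lemma 4.6

On $\mathcal E_i$, Property 1 gives $u_i=0$ when $i$ has no high bid. It also gives $u_i\le mL$ in general. So the first two cases in B.3 are equalities, and the fourth is an equality up to $O(L)$. Hence (6) holds with equality up to $o(b/n)$.

If nobody is wide, or the only wide buyer has exactly two high bids, then $\tilde\Lambda_j=0$. This follows from Property 3 and the three formulas at the end of B.3. The remaining profiles have probability $O(K^4/n^2)$. On them $|\tilde\Lambda_j|=O(L)$ if every good is sold, and $|\tilde\Lambda_j|=O(1)$ otherwise. Property 2 now gives $\mathbb E[\tilde\Lambda_j\mathbf 1_{\mathcal E}]=o(b/n)$.

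Suppose $\mathcal E_i$ holds, no rival is wide, and $i$ has no high bid outside $J$. Property 4, (4) and (7) give
$$\Gamma_{iJ}=c^2g_s(\delta(s))+O(L^2q_L^2).$$
The last two conditions fail with probability $O(K^2/n)$, and both $\Gamma_{iJ}$ and $c^2g_s(\delta(s))$ are $O(Lq_L^2)$ on $\mathcal E_i$. Homogeneity and the density estimate of B.5 give $\mathbb E\,\Gamma_{iJ}=(\kappa+o(1))b/n^2$. Summing over $i$ and $J$ proves the lemma. ∎

### B.9 Proof of Proposition 4.8

**The NAM.** Put $\delta=\delta_\gamma b$. The boost (2) is nondecreasing and has slope at most $\delta$ in each coordinate.

Suppose every good has a bidder with gap at most $\varepsilon L$. Move a share of a good to its highest bidder from the seller, or from a buyer whose bid is not high. Welfare rises at rate at least $(1-\varepsilon)L>\delta$. So every good is fully sold to high bidders, which gives Properties 1 and 2.

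Narrow buyers then contribute no boost, which gives Property 3. Under the hypothesis of Property 4,
$$u_i=\max_{x\in[0,1]^2}\Big\{\sum_j(s_j-a_j)x_j+\delta\min(x_1,x_2)\Big\}.$$
The objective is linear on each side of the diagonal. Its maximum is therefore attained at a corner, and equals $u_0+(\delta-Z_s)^+$.

**The tournament auction: incentives.** Each menu depends only on rival bids and contains the empty set at price zero. The auction is therefore truthful once we show that it is feasible.

Every good costs at least $1-\varepsilon L$ before discounts. Discounts are at most $\varepsilon L/\gamma$, and $\theta\varepsilon<1$. So buyers purchase only goods on which they are high. This gives Property 1, and Property 4 follows from the discount menu. Bids that are not high affect no rival's menu.

The function $V$ in Definition 4.7 is strictly decreasing, because $\delta^*$ is nondecreasing. Adding a good never reduces the discount, so $V(z)\ge t_{kj}-z$. Hence a buyer whose only wide rival is $k$ faces a price of at least $t_{kj}$ for good $j$.

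**A price identity.** From now on, $S$ denotes the set of all wide buyers at $\boldsymbol t$. Suppose that $|S|\ge2$, that $l\in A(S)$ is high on $j$, and that $k\in S$ has an offer. We claim that
$$P_{kj}(\boldsymbol t)=\max\{P_{kj}(\boldsymbol t[-l]),\,t_{lj}\}.\tag{13}$$
Since $A(S)\subseteq A(S\setminus\{k\})$, the same identity holds for $B_{kj}$. We use induction on $|S|$.

If $|S|=2$, the function $V$ defining $P_{kj}$ does not depend on $l$'s bids, because $l$ is high only on $j$. As $V$ is decreasing, (13) follows.

If $|S|\ge3$, apply the induction hypothesis at $\boldsymbol t[-k]$. A member of $S\setminus\{k\}$ buys $j$ there exactly when she buys it at $\boldsymbol t[-k][-l]$ and her bid exceeds $t_{lj}$. Any bid that drops out of the maximum defining $P_{kj}$ is thus at most $t_{lj}$. This proves (13).

**Feasibility and full sale.** Fix a good $j$. If $S=\emptyset$, nobody uses a discount, and $j$ is sold by a second-price auction with reserve $1-\varepsilon L$.

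Suppose $S\ne\emptyset$. The only narrow buyer who can buy $j$ is a strictly highest bidder $l$ in $A(S)$ with $t_{lj}>1-\varepsilon L$. At most one wide buyer buys $j$:

- for $|S|=1$ this is trivial;
- for $|S|=2$, each faces a price at least the other's bid;
- for $|S|\ge3$, a wide buyer with an offer must beat all the other wide buyers, so there is at most one.

It remains to show that, when such an $l$ exists, she and a wide buyer never both buy $j$, and almost surely one of them does.

Let $S=\{k\}$. Then $k$'s actual menu is the one defining $V(t_{lj})$. If $t_{lj}>P_{lj}$, then $l$ buys and $V(t_{lj})<0$, so $k$ does not. If $t_{lj}<P_{lj}$, then $V(t_{lj})>0$, so $k$ buys and $l$ does not. Equality has probability zero, and $l$ does not buy in that case.

Let $|S|\ge2$. By (13), a wide buyer buys $j$ exactly when she buys it at $\boldsymbol t[-l]$ and her bid exceeds $t_{lj}$. By definition, $l$ buys exactly when her bid exceeds that of every wide buyer who buys $j$ at $\boldsymbol t[-l]$. These events are disjoint, and one of them occurs unless two high bids tie.

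This proves feasibility and Property 3.

For Property 2, note that
$$\Pr[|S|>R]=O\big((K^2/n)^{R+1}\big)=o(b/n).$$
Each nonempty set $S$ of size at most $R$ has $|A(S)|\ge n/2^{R+1}$. The probability that, for some such $S$ and some good, nobody in $A(S)$ bids above $1-\varepsilon L$ is at most $m\,n^Re^{-\Omega(K)}=o(b/n)$. Outside these events, every good is almost surely sold. ∎
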